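# Degrees of freedom of non-negative matrix and tensor factorization at a bounded signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** A non-negative factorization with $r$ terms of an $n_1\times\dots\times n_d$ array has about $r(n_1+\dots+n_d)$ parameters. We show that this count overstates its statistical complexity when $r$ is large and the signal-to-noise ratio per entry is bounded. Let $d\ge2$ be fixed, let $n=n_1\ge\dots\ge n_d$ be of the same order, and let the noise be Gaussian with variance $\sigma^2$. Suppose that $r\ll n^{d-2+2/(k+1)}$ and, if $k<d$, that $r\gg n^{d-2+2/(k+2)}$. Then the model has $r(n_1+\dots+n_k)$ degrees of freedom, in the sense that this is the leading constant of the minimax risk averaged over a wide range of noise levels. If also $r\gg n^{d-3/2}$, it is the leading constant at a single noise level as well. In particular, the minimax risk of non-negative matrix factorization is asymptotic to $\sigma^2r(n_1+n_2)$ for $n^{1/2}\ll r\ll n^{2/3}$, and to $\sigma^2rn_1$ for $n^{2/3}\ll r\ll n$. With real factors, no such drop occurs for $r\ll n^{d-1}$.

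**Keywords** Non-negative matrix factorization · Non-negative tensor factorization · Degrees of freedom · Minimax risk

## 1 Introduction

Non-negative matrix factorization (NMF) is widely used to extract additive structure from noisy measurements (Paatero and Tapper 1994; Lee and Seung 1999). Together with its extension to tensors (Lim and Comon 2009), it approximates a data array $A\in R^{n_1\times\dots\times n_d}$ by

$$X=\sum_{j=1}^r a_j^1\otimes\dots\otimes a_j^d,\qquad a_j^i\in R_+^{n_i}. \tag{1}$$

For $d=2$ this is the usual product $WH$. The size of the model is normally judged by its $r(n_1+\dots+n_d)$ parameters. The familiar rule $r\ll n_1n_2/(n_1+n_2)$ comes from this count, which is the same for real factors.

Non-negative factors have a property that real factors lack. Liu et al. (2013) rescale the iterates of alternating non-negative least squares (ANLS) so that the two factors of each term have balanced norms. They prove that the rescaled factors are bounded, because non-negative terms cannot cancel, and conclude that limit points exist. Related normalizations were used by Lin (2007) and by Lim and Comon (2009). These arguments show that the factors lie in a bounded set, but they do not ask how large the set is. If it is small enough, non-negativity should by itself protect against overfitting.

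To make this question precise, fix $K,\sigma>0$ and put $N=n_1\cdots n_d$. Let $\mathcal C_r$ be the set of tensors (1) with $\|X\|_F\le K\sqrt N$, and let $\mathcal C_r^{\pm}$ be the corresponding set with real factors. Let $Z$ have independent standard normal entries. For a class $\mathcal C$ and $T>1$, define

$$R(\mathcal C)=\inf_{\hat X}\sup_{X\in\mathcal C}\mathbb E\|\hat X(X+\sigma Z)-X\|_F^2, \tag{2}$$

$$R_T(\mathcal C)=\inf_{(\hat X_t)}\sup_{X\in\mathcal C}\frac1{\log T}\int_1^T\mathbb E\|\hat X_t(X+\sigma Z/\sqrt t)-X\|_F^2\,dt. \tag{3}$$

The first is the minimax risk. The second averages the learning curve, with $t$ playing the role of the number of replicates. Both equal $\sigma^2D$ for a linear space of dimension $D$, so both measure degrees of freedom.

Earlier results in high dimension are in line with the parameter count. For real matrices of given rank and unrestricted norm, the count is asymptotically a lower bound on the risk (Donoho and Gavish 2014). For NMF, Alquier and Guedj (2017) obtain an upper bound of the same order, up to a logarithmic factor. Cai et al. (2021) show that for bounded $r$, non-negative singular vectors have the same minimax rates as unconstrained ones. Montanari and Richard (2016) give exact asymptotics for a single non-negative component. Hayashi and Watanabe (2017) and Hayashi et al. (2026) study the learning curve of NMF when the matrix size is fixed and the number of replicates grows. To our knowledge, the leading constant of (2) or (3) has not been determined for non-negative factorizations with growing $r$.

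In this paper we show that, as $r$ grows, the modes stop contributing one at a time. Throughout, $d\ge2$ is fixed and $n=n_1\ge\dots\ge n_d\ge n/\kappa$ for a fixed $\kappa$. Put

$$\rho_k=d-2+\frac2{k+1},\qquad D_k=r(n_1+\dots+n_k).$$

For $1\le k\le d$, we say that $r=r(n)$ is in **phase $k$** if $r\ll n^{\rho_k}$ and, when $k<d$, also $r\gg n^{\rho_{k+1}}$. Our main result, Theorem 4, has three parts.

- In phase $k$, the ratio $R_T(\mathcal C_r)/(\sigma^2D_k)$ tends to 1 as first $n\to\infty$ and then $T\to\infty$.
- In phase $k$, $R(\mathcal C_r)\ge(1-o(1))\sigma^2D_k$, with asymptotic equality if $r\gg n^{d-3/2}$.
- For real factors, both risks are at least $(1-o(1))\sigma^2D_d$ whenever $r\ll n^{d-1}$.

Table 1 lists the first two cases.

**Table 1** Degrees of freedom of non-negative factorization, in the sense of (3)

| Order | Range of $r$ | Degrees of freedom |
|---|---|---|
| $d=2$ | $r\ll n^{2/3}$ | $r(n_1+n_2)$ |
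| | $n^{2/3}\ll r\ll n$ | $rn_1$ |
| $d=3$ | $r\ll n^{3/2}$ | $r(n_1+n_2+n_3)$ |
| | $n^{3/2}\ll r\ll n^{5/3}$ | $r(n_1+n_2)$ |
| | $n^{5/3}\ll r\ll n^2$ | $rn_1$ |

The mechanism is as follows. Since the terms cannot cancel, a typical term has a sum of entries and a sum of squares at most of order $N/r$. A factor carries order $n$ degrees of freedom only if it is spread over sufficiently many coordinates. The two bounds limit how many factors of one term can be so spread out.

We use the following notation. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The all-ones vector is $\mathbf 1$. In a tensor product, an object with index $i$ occupies mode $i$. A set is $\delta$-separated if distinct points are at distance at least $\delta$. The positive constants $c,C$ depend only on $d,\kappa,K/\sigma$, and $C_\gamma$ may also depend on $\gamma$; they may change from line to line.

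Section 2 introduces a balancing and sampling strategy, and Sect. 3 uses it to approximate $\mathcal C_r$ by a small family of models. Upper and lower bounds are proved in Sects. 4 and 5 and combined in Sect. 6. Section 7 concludes.

## 2 A balancing and sampling strategy

In Sects. 2–5 we take $\sigma=1$, which amounts to replacing $K$ by $K/\sigma$.

Let $0\ne X\in\mathcal C_r$. By splitting a term if necessary, we may assume that all $r$ terms $X_j=a_j^1\otimes\dots\otimes a_j^d$ are non-zero. Define

$$M_j=\|X_j\|_1,\qquad E_j=\|X_j\|^2,\qquad s_j^i=\frac{\|a_j^i\|_1^2}{\|a_j^i\|^2}.$$

The number $s_j^i$ is the effective support size of the factor $a_j^i$.

The rescaling of Liu et al. (2013) allows any vector norm. With the 1-norm, every factor becomes a multiple of a probability vector, to which Maurey's sampling method (Pisier 1981) applies.

**Strategy I**

Let $S_1,\dots,S_r$ be positive integers.

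(s.1) Rescale the factors of each term so that $\|a_j^i\|_1=M_j^{1/d}$ for all $i$.

(s.2) Independently for each $(i,j)$, draw $S_j$ independent indices from the probability vector $M_j^{-1/d}a_j^i$. Let $z_j^i$ be the vector of counts, and set $\hat a_j^i=M_j^{1/d}z_j^i/S_j$.

We need four properties.

**Property I:** $\sum_jM_j\le KN$ and $\sum_jE_j\le K^2N$.

**Property II:** $1\le s_j^i\le n$ and $E_j\prod_is_j^i=M_j^2$.

**Property III:** $\mathbb E\hat a_j^i=a_j^i$ and $\mathbb E\|\hat a_j^i-a_j^i\|^2\le\|a_j^i\|^2s_j^i/S_j$.

**Property IV:** There are at most $e^{2\sqrt{\ell S}}$ vectors of $\ell$ non-negative integers whose sum is at most the integer $S$.

For Property I, note that $\sum_jM_j=\|X\|_1\le\sqrt N\|X\|$. Also $\sum_jE_j\le\|X\|^2$, since $\langle X_j,X_{j'}\rangle\ge0$; this is the inequality behind Lemma 2 of Liu et al. (2013). Property II holds because both norms are multiplicative on tensor products. Property III is the variance bound for an empirical mean. Property IV follows from

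$$\binom{\ell+S}{S}=\sum_u\binom{\ell}{u}\binom Su\le\sum_u\frac{(\ell S)^u}{(u!)^2}\le e^{2\sqrt{\ell S}}.$$

## 3 Approximating models

Fix $0<\eta<1$. We call mode $i$ *active* in term $j$ if

$$E_js_j^i>\eta^{d+1}n^2, \tag{4}$$

and we write $I_j$ for the set of active modes. The next lemma is the source of the exponents $\rho_k$.

**Lemma 1** *Suppose that $k=d$, or that $k<d$ and $r\gg n^{\rho_{k+1}}$. For fixed $\eta$, uniformly over all factorizations of elements of $\mathcal C_r$,*

$$\sum_j\sum_{i\in I_j}n_i\le D_k+o(rn).$$

*Proof* The case $k=d$ is trivial. Let $k<d$ and suppose $|I_j|\ge k+1$. Multiplying $k+1$ of the inequalities (4) and using Property II gives

$$(\eta^{d+1}n^2)^{k+1}<E_j^{k+1}\prod_{i=1}^ds_j^i=E_j^kM_j^2\le(M_j+E_j)^{k+2}.$$

Hence $M_j+E_j>\eta^{d+1}n^{2(k+1)/(k+2)}$. By Property I, the number of such $j$ is at most

$$(K+K^2)\eta^{-d-1}n^{d-2(k+1)/(k+2)}=(K+K^2)\eta^{-d-1}n^{\rho_{k+1}}=o(r).$$

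Each of them contributes at most $dn$ to the sum. Every other $j$ contributes at most $n_1+\dots+n_k$. □

**Theorem 1** *Under the assumption of Lemma 1, there are an integer $p=D_k+o(rn)$ and a finite family $\mathcal V$ of sets of tensors such that*

$$\log|\mathcal V|=o(rn),\qquad \sup_{X\in\mathcal C_r}\min_{V\in\mathcal V}\operatorname{dist}(X,V)^2=o(rn), \tag{5}$$

*and each $V\in\mathcal V$ is the image of $R^p$ under a polynomial map of degree at most $d+1$. If also $r\gg n^{d-3/2}$, then the sets $V$ can be chosen to be linear subspaces of dimension at most $p$.*

*Proof* Fix $\eta$ and put $p=\lfloor D_k+\eta rn\rfloor$. For all large $n$ we construct a family with $\log|\mathcal V|\le C\sqrt\eta\,rn$ and squared distances at most $C\eta rn$. Letting $\eta$ tend to zero sufficiently slowly then proves the theorem.

A *pattern* is a choice of sets $I_j\subseteq\{1,\dots,d\}$ and non-negative integer vectors $z_j^i\in R^{n_i}$ such that

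$$r+\sum_j\sum_{i\in I_j}n_i\le p,\qquad \sum_{i,j}\|z_j^i\|_1\le3d\eta rn. \tag{6}$$

By Property IV, the number of patterns is at most $2^{dr}\exp(2d\sqrt{3\eta}\,rn)$, which is at most $\exp(C\sqrt\eta\,rn)$ for large $n$. By Lemma 1, the active sets of any $X\in\mathcal C_r$ satisfy the first condition in (6) for large $n$. All the sets constructed below contain $0$, so we may assume $X\ne0$.

*Polynomial models.* To each pattern associate

$$V=\Big\{\sum_jc_j\bigotimes_{i\in I_j}y_j^i\otimes\bigotimes_{i\notin I_j}z_j^i:\ c_j\in R,\ y_j^i\in R^{n_i}\Big\}.$$

This set has at most $p$ parameters. Apply Strategy I with $S_j=S=\lceil\eta n\rceil$, so that (6) holds for large $n$. Let $\tilde X_j$ be $X_j$ with each inactive factor replaced by $\hat a_j^i$. Then $\sum_j\tilde X_j$ lies in one of the sets $V$.

The $\tilde X_j$ are independent and have means $X_j$. By Property III, the bound $s_j^i/S\le1/\eta$, and the failure of (4) for inactive modes,

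$$\mathbb E\|\tilde X_j-X_j\|^2\le E_j\Big(\prod_{i\notin I_j}\Big(1+\frac{s_j^i}S\Big)-1\Big)\le\Big(\frac2\eta\Big)^{d-1}\sum_{i\notin I_j}\frac{E_js_j^i}S\le d\,2^{d-1}\eta n.$$

Thus $\mathbb E\|\sum_j\tilde X_j-X\|^2\le C\eta rn$, and some outcome satisfies the same bound.

*Linear models.* Now let $r\gg n^{d-3/2}$. To each pattern associate the subspace

$$V=\Big\{\sum_j\Big(c_j\bigotimes_lz_j^l+\sum_{i\in I_j}y_j^i\otimes\bigotimes_{l\ne i}z_j^l\Big):\ c_j\in R,\ y_j^i\in R^{n_i}\Big\},$$

whose dimension is at most $p$. Apply Strategy I with

$$S_j=\big\lceil\eta n+M_j/\sqrt{\eta n}\,\big\rceil.$$

By Property I, $\sum_jS_j\le r+\eta rn+Kn^d/\sqrt{\eta n}\le3\eta rn$ for large $n$, so (6) holds. Put $f_j^i=a_j^i-\hat a_j^i$ and expand

$$X_j=\sum_{U\subseteq\{1,\dots,d\}}X_{j,U},\qquad X_{j,U}=\bigotimes_{i\in U}f_j^i\otimes\bigotimes_{i\notin U}\hat a_j^i.$$

Keep the summands with $U=\emptyset$, or with $U=\{i\}$ and $i\in I_j$. The sum over $j$ of the kept summands lies in one of the subspaces $V$. Every discarded summand has mean zero, and Property III gives

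$$\mathbb E\|X_{j,U}\|^2\le\sum_{U'\supseteq U}E_j\prod_{i\in U'}\frac{s_j^i}{S_j}.$$

If $|U'|\ge2$, the corresponding term is at most $M_j^2/S_j^2\le\eta n$ by Property II. If $|U'|=1$, then $U'=U$ consists of an inactive mode, and the term is at most $\eta^dn\le\eta n$.

So the discarded part of $X_j$ has mean zero and second moment at most $C\eta n$. These parts are independent for different $j$. Their sum therefore has second moment at most $C\eta rn$, and some outcome satisfies this bound. □

## 4 Upper bounds

For the polynomial models we need a packing bound that involves neither the ambient dimension nor the conditioning of the map. We derive it from the following result, by the argument that Dudley (1978) used for Vapnik–Chervonenkis classes.

**Theorem 2** (Warren 1968) *If $\nu\ge p$, then $\nu$ real polynomials of degree at most $g$ in $p$ variables take at most $(4eg\nu/p)^p$ sign patterns in $\{-1,1\}^\nu$.*

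**Lemma 2** *Let $V$ be the image of $R^p$ under a polynomial map of degree at most $d+1$. Let $\gamma,\delta>0$ and $L\ge1$. A $\delta$-separated subset of $V$ that lies in a ball of radius $L\delta$ has at most $(C_\gamma L)^{(1+\gamma)p}$ points.*

*Proof* Let the subset have $e^{hp}$ points, and let $Y_0$ be the centre of the ball. Consider the affine function $Y\mapsto\langle G,Y-Y_0\rangle-u$, where $G$ is standard normal and $u$ is independent and uniform on $[-4L\delta,4L\delta]$.

For two points $Y\ne Y'$ of the subset, with probability at least $0.3$ we have both

$$|\langle G,Y-Y'\rangle|\ge\delta\quad\text{and}\quad|\langle G,Y-Y_0\rangle|\le3L\delta.$$

Given this event, the function has opposite signs at $Y$ and $Y'$ with probability at least $1/(8L)$. So each pair is separated with probability at least $1/(30L)$.

Take $\nu=\lceil60Lhp\rceil+p$ independent functions of this form. By a union bound, with positive probability they separate all pairs and vanish at no point of the subset. Composing them with the polynomial map and applying Theorem 2, we obtain

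$$e^h\le4e(d+1)(60Lh+2)\le CL(1+h).$$

Since $1+h\le C_\gamma e^{\gamma h/(1+\gamma)}$, it follows that $e^h\le(C_\gamma L)^{1+\gamma}$. □

Part (a) of the next lemma uses a Bayesian mixture over a net, as in Yang and Barron (1999), and the mismatched estimation identity of Verdú (2010). Part (c) selects among projection estimators, as in Birgé and Massart (2001).

**Lemma 3** *Under the assumption of Lemma 1, the following hold.*

*(a) For every fixed $T>1$ and $0<\gamma<1$,*

$$\limsup_{n\to\infty}\frac{R_T(\mathcal C_r)}{D_k}\le(1+\gamma)^3+\frac{C_\gamma}{\log T}.$$

*(b) $R(\mathcal C_r)\le CD_k$ for large $n$.*

*(c) If also $r\gg n^{d-3/2}$, then $R(\mathcal C_r)\le(1+o(1))D_k$.*

*Proof* Write $D=D_k$, so that $rn\le D\le drn$.

(a) Put $\delta=\sqrt{D/T}$, and let $\mathcal P$ be a maximal $\delta$-separated subset of $\mathcal C_r$. It is finite because $\mathcal C_r$ is bounded. For large $n$, Theorem 1 lets us move each point of $\mathcal P$ by at most $\delta/4$ into one of the sets $V$. The moved points are $\delta/2$-separated. Moreover $p\le(1+\gamma)D$ and $|\mathcal V|\le e^D$ for large $n$. Hence Lemma 2 gives, for all $X\in\mathcal C_r$ and all integers $\ell\ge1$,

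$$\big|\{Y\in\mathcal P:\|Y-X\|\le\ell\sqrt D\}\big|\le(C_\gamma\ell\sqrt T)^{(1+\gamma)^2D}. \tag{7}$$

Given $A_t=X+Z/\sqrt t$, let $\hat X_t$ be the average of the points $Y\in\mathcal P$ with weights proportional to $\exp(-t\|A_t-Y\|^2/2)$. These weights are proportional to the summands of

$$\Lambda_t=\sum_{Y\in\mathcal P}\exp\Big(\sqrt t\,\langle Y-X,Z\rangle-\frac t2\|Y-X\|^2\Big).$$

Let $m_2$ be the weighted average of $\|Y-X\|^2$. Then

$$\frac{d}{dt}\log\Lambda_t=\frac{\langle Z,\hat X_t-X\rangle}{2\sqrt t}-\frac{m_2}2,\qquad \operatorname{div}_Z\hat X_t=\sqrt t\,\big(m_2-\|\hat X_t-X\|^2\big).$$

Gaussian integration by parts yields $\frac d{dt}\mathbb E\log\Lambda_t=-\frac12\mathbb E\|\hat X_t-X\|^2$. Therefore

$$\int_1^T\mathbb E\|\hat X_t-X\|^2\,dt=2\,\mathbb E\log\Lambda_1-2\,\mathbb E\log\Lambda_T. \tag{8}$$

Some point of $\mathcal P$ is within $\delta$ of $X$. Keeping only that summand gives $\mathbb E\log\Lambda_T\ge-T\delta^2/2=-D/2$.

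Next put $\alpha=1/(1+\gamma)$ and $\lambda=\alpha(1-\alpha)/2$. By Jensen's inequality and the subadditivity of $x\mapsto x^\alpha$,

$$\mathbb E\log\Lambda_1\le\frac1\alpha\log\mathbb E\Lambda_1^\alpha\le\frac1\alpha\log\sum_{Y\in\mathcal P}e^{-\lambda\|Y-X\|^2}.$$

By (7), the last sum is at most

$$\sum_{\ell\ge1}\Big[(C_\gamma\ell\sqrt T)^{(1+\gamma)^2}e^{-\lambda(\ell-1)^2}\Big]^D\le\Big[C_\gamma T^{(1+\gamma)^2/2}\Big]^D.$$

So (8) is at most $\big((1+\gamma)^3\log T+C_\gamma\big)D$, uniformly in $X$.

(b) Apply (a) with $T=2$, $\gamma=1/2$ and noise level $\sqrt2$. An observation with variance $2/t$, where $1\le t\le2$, can be simulated by adding independent noise to $X+Z$. Choosing $t$ uniformly in $[1,2]$ gives a randomized estimator with risk at most $CD$. Averaging over the randomization does not increase the risk.

(c) Take the linear models of Theorem 1, and enlarge each to dimension exactly $p'=\min\{p,N\}$. Let $P_V$ be the orthogonal projection onto $V$. Given $A=X+Z$, choose $\hat V\in\mathcal V$ to minimize $\|A-P_VA\|$, and set $\hat X=P_{\hat V}A$.

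Put $\Delta_V=\|X-P_VX\|$ and

$$\xi=\max_V\big|\|P_VZ\|^2-p'\big|,\qquad \zeta=\max_V\frac{|\langle Z,X-P_VX\rangle|}{\Delta_V},$$

with $0/0=0$. The standard maximal inequalities for normal and chi-square variables give

$$\mathbb E\zeta^2\le C\log(2|\mathcal V|),\qquad \mathbb E\xi\le C\sqrt{p'\log(2|\mathcal V|)}+C\log(2|\mathcal V|).$$

Both are $o(rn)$ by (5). Now

$$\|A-P_VA\|^2=\Delta_V^2+2\langle Z,X-P_VX\rangle+\|Z\|^2-\|P_VZ\|^2.$$

Comparing $\hat V$ with a model $V_0$ nearest to $X$, we get

$$\Delta_{\hat V}^2-2\zeta\Delta_{\hat V}\le\Delta_{V_0}^2+2\zeta\Delta_{V_0}+2\xi.$$

Thus $\mathbb E\Delta_{\hat V}^2\le C(\Delta_{V_0}^2+\mathbb E\zeta^2+\mathbb E\xi)=o(rn)$, uniformly in $X$. Finally,

$$\|\hat X-X\|^2=\Delta_{\hat V}^2+\|P_{\hat V}Z\|^2\le\Delta_{\hat V}^2+p+\xi,$$

which proves (c). □

## 5 Lower bounds

We use the matrix form of the van Trees inequality (Van Trees 1968; see also Gill and Levit 1995), in the following special case.

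**Theorem 3** (van Trees inequality) *Let $\theta$ have independent coordinates with density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$. Let $\Phi$ be a polynomial map with Jacobian $\Phi'$, and let $Z$ be independent of $\theta$. Every square-integrable estimator $\hat\theta$ based on $\Phi(\theta)+Z/\sqrt t$ satisfies*

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\Big(t\,\mathbb E\big[\Phi'(\theta)^\top\Phi'(\theta)\big]+\pi^2b^{-2}I\Big)^{-1}.$$

The next two lemmas concern tensors of order $k$ and size $n_1\times\dots\times n_k$ with $q$ terms. In both we assume

$$2\le k\le d,\qquad 1\le q\ll n^{k-1},$$

and we write $N_k=n_1\cdots n_k$ and $D'=q(n_1+\dots+n_k)$. Put

$$\omega=c_0q^{-1/k},\qquad g=(\omega n)^{k-1},$$

where the constant $c_0\in(0,1/2]$ satisfies $(5c_0)^k+(3c_0)^{2k}\le K^2/16$. Note that $\omega n\to\infty$.

**Lemma 4** *For large $n$ there are 0–1 vectors $v_j^i\in R^{n_i}$, for $j\le q$ and $i\le k$, each with $\lfloor\omega n_i\rfloor$ ones, such that the following hold.*

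*(a) $\big\|\sum_j\bigotimes_i(v_j^i+2\omega\mathbf 1)\big\|\le\frac K2\sqrt{N_k}$.*

*(b) For every real $\beta$, the linear map*

$$\Psi:(y_j^i)\mapsto\sum_j\sum_iy_j^i\otimes\bigotimes_{l\ne i}(v_j^l+\beta\mathbf 1)$$

*has at least $(1-o(1))D'$ singular values whose squares are at least $cg$.*

*Proof* Choose the supports independently and uniformly at random. We have $\|v_j^i+2\omega\mathbf 1\|^2\le5\omega n_i$. For $j\ne j'$ we have $\mathbb E\langle v_j^i+2\omega\mathbf 1,v_{j'}^i+2\omega\mathbf 1\rangle\le9\omega^2n_i$. So the squared norm in (a) has mean at most

$$N_k\big(q(5\omega)^k+q^2(3\omega)^{2k}\big)\le K^2N_k/16.$$

By Markov's inequality, (a) holds with probability at least $3/4$.

Let $\Pi_i$ be the orthogonal projection onto $\mathbf 1^\perp\subset R^{n_i}$, and let $\Pi=\bigotimes_i\Pi_i$. Put $u_j^i=\Pi_iv_j^i/\|\Pi_iv_j^i\|$. Then $\|\Pi_iv_j^i\|^2\ge c\omega n$, and by symmetry $\mathbb E[u_j^i(u_j^i)^\top]=\Pi_i/(n_i-1)$. Define

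$$P_{j,i}=\Pi_i\otimes\bigotimes_{l\ne i}u_j^l(u_j^l)^\top,\qquad Q=\sum_{j,i}P_{j,i}.$$

Each $P_{j,i}$ is an orthogonal projection of rank $n_i-1$. Since $\Pi_l\mathbf 1=0$, for every $\beta$ we have

$$\Pi\Psi\Psi^\top\Pi\succeq cg\,Q. \tag{9}$$

Let $D_0=q\sum_i(n_i-1)$ and $N_0=\prod_i(n_i-1)$. The matrix $Q$ has trace $D_0$ and rank at most $D_0$. Its $D_0$ largest eigenvalues $\lambda_u$ therefore satisfy

$$\sum_u(\lambda_u-1)^2=\operatorname{tr}Q^2-D_0.$$

For $i\ne i'$ we have $\operatorname{tr}(P_{j,i}P_{j,i'})=1$. For $j\ne j'$, independence gives

$$\mathbb E\operatorname{tr}(P_{j,i}P_{j',i'})=\frac{(n_i-1)(n_{i'}-1)}{N_0}.$$

Hence, because $q\ll n^{k-1}$,

$$\mathbb E\sum_u(\lambda_u-1)^2\le k^2q+D_0^2/N_0=o(D_0).$$

With probability at least $3/4$ the sum is at most four times its mean. In that case all but $o(D_0)$ of the $\lambda_u$ are at least $1/2$, and (b) follows from (9). So (a) and (b) hold together with positive probability. □

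**Lemma 5** *Fix $L\ge1$ and $T>1$. Let $b^2=L/g$ and $\beta\in\{0,b\}$. With the vectors of Lemma 4 and the prior of Theorem 3, let*

$$\Phi(\theta)=\sum_{j=1}^q\bigotimes_{i=1}^k(v_j^i+\beta\mathbf 1+\theta_j^i). \tag{10}$$

*Then, uniformly for $1\le t\le T$, every estimator $\hat X$ based on $\Phi(\theta)+Z/\sqrt t$ satisfies*

$$\mathbb E\|\hat X-\Phi(\theta)\|^2\ge\big(1-C/L-o(1)\big)D'/t.$$

*Proof* We may assume that $\hat X$ is square-integrable. Put

$$\varepsilon=\frac{b^2}{\omega}=\frac{Lq}{c_0^kn^{k-1}},$$

which tends to zero. For large $n$,

$$\|v_j^i+\beta\mathbf 1\|^2\le3\omega n,\qquad\|\theta_j^i\|^2\le b^2n=\varepsilon\omega n. \tag{11}$$

Write $\Phi(\theta)=\Phi(0)+\Psi\theta+\varrho$, where $\varrho$ collects the products that contain at least two of the vectors $\theta_j^i$. The contributions of different $j$ to $\varrho$ are independent and centred. By (11),

$$\mathbb E\|\varrho\|^2\le Cq(b^2n)^2(\omega n)^{k-2}=C\varepsilon Lqn=o(D'). \tag{12}$$

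Similarly, for a fixed $y$, the tensor $(\Phi'(\theta)-\Psi)y$ is a sum over $j$ of independent centred terms. By (11), its second moment is at most $Cb^2n(\omega n)^{k-2}\|y\|^2=C\varepsilon g\|y\|^2$. Thus, for $t\ge1$,

$$t\,\mathbb E[\Phi'^\top\Phi']+\pi^2b^{-2}I\preceq t\big(\Psi^\top\Psi+\tau gI\big),\qquad\tau=C\varepsilon+\pi^2/L.$$

Apply Theorem 3 to $\hat\theta=\Psi^+(\hat X-\Phi(0))$, where $\Psi^+$ is the pseudoinverse. Let $\psi_u$ be the singular values of $\Psi$. By Lemma 4(b),

$$\mathbb E\|\hat X-\Phi(0)-\Psi\theta\|^2\ge\mathbb E\|\Psi(\hat\theta-\theta)\|^2\ge\frac1t\sum_u\frac{\psi_u^2}{\psi_u^2+\tau g}\ge\big(1-C/L-o(1)\big)\frac{D'}t.$$

The triangle inequality in $L^2$ and (12) complete the proof. □

It remains to place these priors inside the two classes. They differ only in the shift $\beta$, which makes the factors non-negative but increases the norm.

**Lemma 6** *Fix $T>1$.*

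*(a) If $r$ is in phase $k$, then $R(\mathcal C_r)$ and $R_T(\mathcal C_r)$ are at least $(1-o(1))D_k$.*

*(b) If $r\ll n^{d-1}$, then $R(\mathcal C_r^\pm)$ and $R_T(\mathcal C_r^\pm)$ are at least $(1-o(1))D_d$.*

*Proof* In each case we use one prior for all $t\in[1,T]$. We let first $n\to\infty$ and then $L\to\infty$. This bounds both (2) and (3).

(a) Suppose first that $k\ge2$, and put $q=\lfloor r/(n_{k+1}\cdots n_d)\rfloor$. If $k=d$, then $q=r$. If $k<d$, then $r\gg n^{d-2}\ge n^{d-k}$, so $q\to\infty$. In both cases

$$q\,n_{k+1}\cdots n_d=(1-o(1))r.$$

The condition $r\ll n^{\rho_k}$ gives $q\ll n^{k(k-1)/(k+1)}$. So Lemmas 4 and 5 apply, and

$$\frac{b^2}{\omega^2}=\frac{L\,q^{(k+1)/k}}{c_0^{k+1}n^{k-1}}\to0.$$

Take $\beta=b$. For large $n$, every factor in (10) lies entrywise between $0$ and $v_j^i+2\omega\mathbf 1$. By Lemma 4(a), $\|\Phi(\theta)\|\le K\sqrt{N_k}$ on the whole support of the prior.

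Put independent copies of $\Phi(\theta)$ in the $n_{k+1}\cdots n_d$ slices obtained by fixing the last $d-k$ indices. The resulting tensor belongs to $\mathcal C_r$. The Bayes risks of independent slices add, so by Lemma 5 the total is at least $(1-C/L-o(1))D_k/t$.

Now let $k=1$, and let $L$ be an integer. Since $r\ll n^{d-1}$, for large $n$ the index set of modes $2,\dots,d$ contains $r$ disjoint boxes $B_j$ of shape $L\times1\times\dots\times1$. Take

$$X=\sum_j\Big(\frac K2\mathbf 1+\theta_j\Big)\otimes\mathbf 1_{B_j},$$

where $\theta_j\in R^{n_1}$ has the prior of Theorem 3 with $b=K/2$. The entries of $X$ lie in $[0,K]$, so $X\in\mathcal C_r$. By Theorem 3, the Bayes risk is at least

$$\frac{rn_1L}{tL+4\pi^2/K^2}\ge(1-C/L)\frac{D_1}t.$$

(b) Use (10) with $k=d$, $q=r$ and $\beta=0$. By Lemma 4(a), $\|\Phi(0)\|\le K\sqrt N/2$. The difference $Y=\Phi(\theta)-\Phi(0)$ is a sum of $r$ independent centred tensors. By (11), each has squared norm at most $Cb^2ng=CLn$. Expanding the fourth moment gives $\mathbb E\|Y\|^4\le CL^2r^2n^2$.

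On the event $\Omega=\{\|Y\|\le K\sqrt N/2\}$ we have $\Phi(\theta)\in\mathcal C_r^\pm$. By projecting onto a ball, we may assume that $\|\hat X\|\le K\sqrt N$. Outside $\Omega$ we then have $\|\hat X-\Phi(\theta)\|\le4\|Y\|$. Hence

$$\mathbb E\big[\|\hat X-\Phi(\theta)\|^2;\Omega^c\big]\le\frac{64\,\mathbb E\|Y\|^4}{K^2N}=o(rn).$$

So the part of the Bayes risk that comes from $\Omega$ still satisfies the bound of Lemma 5. This proves (b). □

## 6 Minimax risk

Lemmas 3 and 6 now give the main result.

**Theorem 4** *Fix $d\ge2$, $\kappa\ge1$ and $K,\sigma>0$, and let $n=n_1\ge\dots\ge n_d\ge n/\kappa$. Suppose that $r$ is in phase $k$, where $1\le k\le d$. Then*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\left|\frac{R_T(\mathcal C_r)}{\sigma^2r(n_1+\dots+n_k)}-1\right|=0, \tag{13}$$

*and, for large $n$,*

$$(1-o(1))\sigma^2D_k\le R(\mathcal C_r)\le C\sigma^2D_k. \tag{14}$$

*If also $r\gg n^{d-3/2}$, then*

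$$R(\mathcal C_r)=(1+o(1))\,\sigma^2r(n_1+\dots+n_k). \tag{15}$$

*For real factors and any $r\ll n^{d-1}$, both $R(\mathcal C_r^\pm)$ and, for fixed $T$, $R_T(\mathcal C_r^\pm)$ are at least $(1-o(1))\sigma^2r(n_1+\dots+n_d)$.*

*Proof* Rescale to $\sigma=1$. All lower bounds are given by Lemma 6. For the upper bound in (13), use Lemma 3(a), let $T\to\infty$, and then let $\gamma\to0$. The upper bounds in (14) and (15) are Lemma 3(b) and (c). □

For $d\ge3$ we have $\rho_3=d-3/2$, so (15) covers all of phases 1 and 2. For matrices it reads as follows.

**Corollary 1** *Let $d=2$, with $n=n_1\ge n_2\ge n/\kappa$ and $K,\sigma$ fixed. Then*

$$R(\mathcal C_r)=(1+o(1))\,\sigma^2\cdot\begin{cases}r(n_1+n_2),&n^{1/2}\ll r\ll n^{2/3},\\ rn_1,&n^{2/3}\ll r\ll n.\end{cases}$$

*In particular, for square matrices and $n^{2/3}\ll r\ll n$, requiring non-negative factors divides the minimax risk by at least $2-o(1)$.*

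*Remark 1* The bound on $\|X\|_F$ is essential. Without it, (10) with $k=d$ and $\beta=b$ is an admissible prior for every $r\ll n^{d-1}$. Lemma 5 then gives the lower bound $(1-o(1))\sigma^2D_d$ even for non-negative factors.

## 7 Conclusions

The absence of cancellation, which makes balanced non-negative factors bounded, also limits their statistical complexity. For Gaussian noise, comparable dimensions and a bounded signal-to-noise ratio per entry, the degrees of freedom of a term fall from $n_1+\dots+n_d$ to $n_1$ in $d-1$ steps. The steps occur at $r\asymp n^{d-2+2/(k+1)}$ for $k=d,\dots,2$. This is proved in every phase for the averaged risk (3), and for the single-level risk (2) when $r\gg n^{d-3/2}$.

Three questions remain open here. We have not determined the risk when $r$ is of the same order as a threshold. For $r=O(n^{d-3/2})$, the single-level risk is determined only up to the constant in (14). Finally, our estimators search over exponentially many models, and we do not know whether ANLS or any polynomial-time method attains the same risk.
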